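# Off-Policy Credit Assignment Across Erased Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective temporal-difference methods handle a corrupted observation by neither updating it nor bootstrapping on it. We determine how far this can be improved in tabular off-policy evaluation. Each observation is erased with probability at most $\epsilon$, while actions and rewards are always recorded. The learner receives trajectories of the uniform policy over $A$ actions, started from each of $S$ states. With $\epsilon$ and the discount $\gamma$ fixed, the *price* of erasures is the least $\Lambda$ such that $\Lambda/\delta^2$ trajectories per state suffice for every accuracy $\delta\le1$.

If $\gamma^2\epsilon A<1$, skipping erased steps achieves price $O(\log S)$. If $\gamma^2\epsilon A>1$, importance-weighted skipping can have infinite variance. For sufficiently large $S$, the price is then:

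- $O(A\log S)$ when the erasure probability is a known function of the state;
- $\exp\big(\Theta(\sqrt{\log S\log A})\big)$ when it is an unknown function of the state;
- $A^{\Theta(S)}$ when it is an unknown function of the transition.

The lower bounds hold for all estimators. The middle upper bound is attained by an efficient algorithm that bootstraps on a different table for each gap length.

## 1. Introduction

An agent with an unreliable sensor has to pass credit through steps that it did not see. Chelu et al. (2022) study this in an Atari game in which half of the observations are replaced by noise. Their selective algorithms give the corrupted steps zero weight and let the eligibility trace run across them, which restores the original performance. In a separate experiment with clean observations, they use importance-weighted traces to evaluate target policies from uniformly random behaviour.

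Combining these two uses of traces is costly. A gap of length $k$ has probability about $\epsilon^k$, and crossing it requires $k$ importance ratios. With $A$ actions, its contribution to the variance is about $(\gamma^2\epsilon A)^k$. For the values $\gamma=0.99$ and $\epsilon=0.5$ of the Atari experiment, three actions make the sum diverge.

One could instead learn only from consecutive clean observations. This is biased when some states are harder to see than others, whereas skipping is unbiased without any model of the sensor. We ask how much of the cost of skipping is needed for this robustness.

Our **first contribution** is an algorithm for unknown state-dependent erasure probabilities. It crosses gaps of length only $O(\sqrt{\log S})$, whatever the desired accuracy. For fixed $A,\gamma,\epsilon$, and with resets to every state, it uses $S^{o(1)}/\delta^2$ trajectories per state. A single fit analysed by uniform convergence would use order $S/\delta^2$.

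**Second**, we show that when $\gamma^2\epsilon A>1$ the algorithm's overhead is necessary, up to the constant in the exponent. The price of an unknown sensor therefore grows faster than every power of $\log S$ and more slowly than every power of $S$.

Our **third contribution** identifies the assumption that makes the improvement possible. In the same regime, if the erasure probability may also depend on the previous state, the price becomes exponential in $S$. This happens although every transition is still seen with probability at least $1-\epsilon$.

## 2. Background and preliminaries

Functions on states are identified with vectors, and $\|\cdot\|$ is the maximum norm. We fix $\gamma,\epsilon\in(0,1)$ and write $H=1/(1-\gamma)$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\epsilon$ and may change between occurrences.

### 2.1 Problem setup

Consider a Markov decision process with a set $\mathcal S$ of $S\ge2$ states, $A\ge2$ actions and rewards in $[0,1]$. After a transition from $S_t$ to $S_{t+1}$, the observation $O_{t+1}$ is the symbol $\bot$ with probability $e(S_t,S_{t+1})\le\epsilon$, using fresh randomness. Otherwise $O_{t+1}=S_{t+1}$. We distinguish three classes.

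- **known:** $e(s,s')=e(s')$, and the learner is given $e$.
- **state:** $e(s,s')=e(s')$, and $e$ is unknown.
- **transition:** $e(s,s')$ is an arbitrary unknown function bounded by $\epsilon$.

A known target policy $\pi(a|o)$ acts on the current observation. Let $V(s)$ be its expected discounted return from $s$ when $s$ is seen, and $W(s)$ the return when $s$ is erased.

For each state, the learner receives $N$ independent trajectories started there, with uniformly random actions. A trajectory records its start state and all actions, rewards and observations. Our lower bounds allow the trajectories to be infinitely long.

For a given class, let $N(\delta)$ be the least $N$ such that, for every $\pi$, some estimator achieves $\|\hat V-V\|\le\delta$ with probability at least $3/4$ on every instance. The *price* of the class is
$$
\Lambda=\sup_{0<\delta\le1}\delta^2N(\delta).
$$

### 2.2 Selective returns

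**Seen and erased transitions.** Draw an action from $\pi(\cdot|\bot)$ in state $s$. Let $r(s)$ be the expected reward. Let $\mathbf J(s,s')$ be the probability of reaching $s'$ and seeing it, and $\mathbf E(s,s')$ the probability of reaching $s'$ and having it erased. Then $(\mathbf J+\mathbf E)\mathbf 1=\mathbf 1$ and $\mathbf E\mathbf 1\le\epsilon\mathbf 1$. For a table $f:\mathcal S\to\mathbb R$, define
$$
T_f\varphi=r+\gamma\mathbf Jf+\gamma\mathbf E\varphi .
$$
Define $r',\mathbf J',\mathbf E',T'_f$ in the same way, with the action drawn from $\pi(\cdot|s)$. The Bellman equations are $W=T_VW$ and $V=T'_VW$.

If $\|V-f\|\le\Delta$ and $\|W-\varphi\|\le\Delta+x$ with $x\ge0$, the row sums give
$$
\max\big\{\|W-T_f\varphi\|,\ \|V-T'_f\varphi\|\big\}\le\gamma\Delta+\epsilon x. \tag{1}
$$

**Returns with one table per gap length.** Let $\rho_t=A\,\pi(A_t|\bot)$. For a list of tables, define the per-decision importance-weighted return (Precup et al., 2000)
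$$
Y(f_1,\dots,f_L)=\rho_0\Big[R_1+\gamma\mathbb 1_{O_1\ne\bot}f_1(O_1)+\gamma\mathbb 1_{O_1=\bot}Y^{+}(f_2,\dots,f_L)\Big].
$$
Here $Y^+$ is computed on the trajectory shifted by one step, and the empty list has return zero. By induction,
$$
\mathbb E[Y\mid S_0=s]=(T_{f_1}\cdots T_{f_L}0)(s),\qquad |Y|\le A^L\big(H+\max_i\|f_i\|\big). \tag{2}
$$
Using $A\,\pi(A_0|S_0)$ as the first ratio replaces $T_{f_1}$ by $T'_{f_1}$.

The *selective return* is $Y(f,f,\dots)$, with $f$ the current estimate of $V$. It is the off-policy target of TD($\lambda,\omega$) with $(\lambda,\omega)=(1,0)$ on erased steps and $(0,1)$ on seen steps (Chelu et al., 2022; see also Anand and Precup, 2021).

## 3. The price of erased observations

**Theorem 1.** In the setting of Section 2.1, the following hold.

**(a)** If $\gamma^2\epsilon A<1$, all three prices are at most $C\log S$, and selective returns achieve this bound.

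**(b)** For every $A$, $\Lambda_{\rm known}\le CA\log S$.

**(c)** If $\gamma^2\epsilon A>1$ and $S\ge A^C$, then
$$
\exp\big(c\sqrt{\log S\log A}\big)\ \le\ \Lambda_{\rm state}\ \le\ \exp\big(C\sqrt{\log S\log A}\big).
$$
The upper bound requires only $S\ge A$.

**(d)** If $\gamma^2\epsilon A>1$ and $S\ge C$, then $A^{cS}\le\Lambda_{\rm transition}\le A^{CS}$. The upper bound holds for all $S$ and $A$.

The rest of this section describes the upper bounds, and Section 4 describes the lower bounds. Appendix A contains the proofs.

### 3.1 Skipping can have infinite variance

Take a single state with reward $1$, erasure probability $\epsilon$, a target policy that always plays the same action, and $f\ge0$. With probability $(1-\epsilon)\epsilon^{t-1}A^{-t}$, the first $t$ actions match the target and the first seen observation is $O_t$. On this event the selective return is at least $\gamma^{t-1}A^t$. Hence
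$$
\mathbb E[Y^2]\ge(1-\epsilon)A\sum_{t\ge1}(\gamma^2\epsilon A)^{t-1},
$$
which is infinite when $\gamma^2\epsilon A\ge1$.

### 3.2 Seen states can stand in for erased ones

When erasures depend only on the arrival state, put $u(s)=e(s)/(1-e(s))$ and $\bar u=\epsilon/(1-\epsilon)$. For every function $g$,
$$
\mathbf Eg=\mathbf J(ug),\qquad 0\le u\le\bar u, \tag{3}
$$
where $ug$ is the pointwise product. Thus $W=T_{V+uW}0$ and $V=T'_{V+uW}0$. If $u$ is known, no gap needs to be crossed. This is inverse probability weighting (Horvitz and Thompson, 1952), and it gives Theorem 1(b).

If $u$ is unknown, we can fit a table $h$ to play the role of $uW$. The fit has $S$ parameters, and we have far fewer than $S$ samples from each state, so it can overfit badly.

Two facts let us repair the fit.

1. Samples from different states are independent. A table with $b$ free entries can therefore overfit at only a small fraction of $b$ states.
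2. By (3), an error confined to a set $B$ can be cancelled, one step earlier in time, by a table supported on $B$.

The second table has fewer parameters than the first, so it overfits at still fewer states. Each repetition shrinks the set of errors and costs one more importance ratio.

### 3.3 Correcting selectively

Call a pair of functions $(\tilde V,\tilde W)$ with values in $[0,H]$ *$\Delta$-accurate* if $\|\tilde V-V\|\le\Delta$ and $\|\tilde W-W\|\le\Delta$. The algorithm improves such a pair in rounds.

Fix an integer $m\ge1$. Let $\ell$ be the least positive integer with $6\epsilon^\ell/(1-\epsilon)\le(1-\gamma)/4$, and set
$$
G_j=\frac{H}{(1-\epsilon)^j},\qquad D=\frac{6\Delta}{1-\epsilon},\qquad \alpha=\frac{(1-\gamma)\Delta}{6}.
$$

A round builds a list of tables. We write $\varphi_j$ for the expected return of the list when it has $j$ tables. The learner does not know $\varphi_j$, but can estimate it by sample means using (2). From a batch of trajectories, it also forms $\hat{\mathbf J}(s,s')$, the mean of $\rho_0\mathbb 1_{O_1=s'}$ over those started at $s$.

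**Algorithm 1 (one round).** The input is a $\Delta$-accurate pair, with $\Delta\le H$.

1. Start with the empty list, so that $\varphi_0=0$, and let $B_0=\mathcal S$.
2. For $j=0,\dots,m-1$:
   - **Fit.** From a fresh batch, compute $\hat{\mathbf J}$ and an estimate $\hat\psi$ of $T_{\tilde V}\varphi_j$. Let $h_j$ minimize $\|\tilde W-\hat\psi-\gamma\hat{\mathbf J}h\|$ over tables $h$ supported on $B_j$ with $\|h\|\le\bar uG_j$. Put $\tilde V+h_j$ at the front of the list, so that $\varphi_{j+1}=T_{\tilde V+h_j}\varphi_j$.
   - **Select.** From another fresh batch, compute an estimate $\hat\varphi$ of $\varphi_{j+1}$. Let $B_{j+1}=\{s:|\tilde W(s)-\hat\varphi(s)|>D-\Delta-\alpha\}$.
3. From a last batch, estimate $T'_{\tilde V}T_{\tilde V}^{\ell-1}\varphi_m$ and $T_{\tilde V}^{\ell}\varphi_m$. Clip the estimates to $[0,H]$ and return them as the new pair.

Each fit is a linear program, and only the first $m+\ell$ steps of any trajectory are used.

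**Proposition 2.** For every $m\ge1$, repeating Algorithm 1 with the batch sizes of Appendix A.2 gives
$$
\Lambda_{\rm state}\le C\,m\,A^{2(m+\ell)}(1-\epsilon)^{-2m}\big(S^{1/m}+\log(mS)\big).
$$

The choice $m=1$ is a single fit, and its cost is linear in $S$. For $S\ge A$, the choice $m=\lceil\sqrt{\log S/\log A}\,\rceil$ gives the upper bound in Theorem 1(c).

## 4. Long gaps cannot always be avoided

Assume $\gamma^2\epsilon A>1$, and let $A_0$ be the least integer with $\gamma^2\epsilon A_0>1$. Choose $p\in(0,\epsilon)$ with $\gamma^2pA_0>1$, and then $\eta\in(0,1/2]$ with $p(1+\eta)\le\epsilon$. These numbers depend only on $\gamma$ and $\epsilon$, and
$$
\gamma^2pA\ge A^c\qquad\text{for all }A\ge A_0. \tag{4}
$$

### 4.1 A signal carried only by erased steps

The *lock of depth $k$* has a root, states $(j,\sigma)$ for $1\le j\le k$ and $\sigma=\pm1$, and a sink. The sink is absorbing, has zero reward and is never erased. The root has an unknown sign $\sigma_0$.

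The target policy always plays an action $a^*$. All other actions lead to the sink with zero reward. From a state of depth $j<k$ and sign $\sigma$, action $a^*$ gives zero reward and leads to $(j+1,\sigma')$, with
$$
\Pr(\sigma',\text{ seen})=\frac{1-p}{2},\qquad
\Pr(\sigma',\text{ erased})=\frac{p(1+\eta\sigma\sigma')}{2}. \tag{5}
$$
The erasure probability of this transition is $p(1+\eta\sigma\sigma')/(1+p\eta\sigma\sigma')\le\epsilon$. At depth $k$, action $a^*$ gives reward $\mathbb 1_{\sigma=+1}$ and leads to the sink.

The sign of a seen state is independent of the sign before it. So $\sigma_0$ affects the record of a trajectory only if the whole lock is crossed unseen.

### 4.2 Hiding the previous state

The lock belongs to the transition class. To obtain an instance of the state class, we unfold it into a tree, so that each state determines its predecessor. We then make the tree very wide and name its nodes at random. A learner who sees a node after a gap is unlikely to have reached that node from any other start, and so cannot tell where it came from.

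**Proposition 3.** Let $k\ge1$ and $\delta_k=(\gamma p\eta)^k/3$. Then
$$
N(\delta_k)\ge\frac{A^{k+1}}{32\,(p\eta^2)^k},
\qquad\text{and hence}\qquad
\Lambda\ge\frac{A(\gamma^2pA)^k}{288},
$$
in each of the following cases:

1. the transition class, with $S\ge2k+2$;
2. the state class, with $S\ge A^{Ck^2}$.

Both bounds hold even if only the value of one given state is required.

Taking the largest permitted $k$ and using (4) proves the lower bounds in Theorem 1.

We can also hold $k$ fixed and let $A$ grow. The accuracy $\delta_k$ then stays constant, while order $A^{k+1}$ trajectories are needed. Since $k$ is arbitrary, we obtain the following.

**Corollary 4.** For fixed $\gamma,\epsilon\in(0,1)$, no polynomial in $(A,1/\delta,\log S)$ bounds $N(\delta)$ in the state class. No polynomial in $(A,1/\delta,S)$ bounds it in the transition class.

## 5. Discussion

Selective returns are unbiased in all three classes, and below the threshold $\gamma^2\epsilon A=1$ they are inexpensive. Above it, they cross gaps that a better estimator can avoid. With an unknown state-dependent sensor and fixed $A$, crossing $O(\sqrt{\log S})$ steps is enough at every accuracy, and an overhead exponential in $\sqrt{\log S}$ is unavoidable.

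The closest work on missing observations is that of M. Chen et al. (2023). They study online learning with erasures that are independent of the transitions, and their sharpest regret bound needs an erasure rate below roughly $1/A$. Wang et al. (2025) study off-policy evaluation under nonignorable dropout, using an estimated model of the dropout probability. Algorithm 1 does not estimate $e$ and does not require it to be identifiable.

Our state class is a special case of one-step revealing partially observable MDPs. Polynomial guarantees for such models are known under various sampling and coverage assumptions (Jin et al., 2020; Liu et al., 2022; Zhang and Jiang, 2025). Replacing a function of a hidden state by a function of an observation, as in (3), is also an established idea. It underlies observable operators (Hsu et al., 2012), bridge functions (Miao et al., 2018) and future-dependent value functions (Uehara et al., 2023). In our sampling model, one such replacement analysed by uniform convergence corresponds to $m=1$ in Proposition 2. To our knowledge, the subpolynomial cost per state and the lower bound that matches it are new.

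Several proof ingredients have precedents. Correcting a shrinking set of exceptions resembles the cascade in Bloomier filters (Chazelle et al., 2004). Combination locks are a standard source of hardness under partial observability (Krishnamurthy et al., 2016), including in revealing models (F. Chen et al., 2023). Hu and Wager (2023) show that long products of importance ratios are unavoidable in general mixing partially observable models. Random names and collision bounds are standard in property testing (Goldreich and Ron, 2002).

Our results concern tabular evaluation with resets, uniform behaviour and detectable erasures. They do not conflict with the Atari results of Chelu et al. (2022), which use no importance ratios. The lower bounds in Theorem 1 occur at accuracies that shrink with the depth of the lock. This is necessary: by (1) and (2), cutting selective returns after $C\log(2/\delta)$ steps gives $N(\delta)\le A^{C\log(2/\delta)}\log S$.

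**Future work.** The constants in the exponents of Theorem 1 do not match, and our lower bounds do not cover $\gamma^2\epsilon A=1$. It is also open whether Algorithm 1 has an analogue for a single stream of experience or for function approximation.

## A. Proofs and derivations

### A.1 Rounds, and Theorem 1(a,b)

Let $q=(1+\gamma)/2$. A *round of cost $\Lambda_0$* takes a $\Delta$-accurate pair, for any $\Delta\le H$, and a failure probability $\beta\le1/2$. It uses at most $\Lambda_0\Delta^{-2}\log(1/\beta)$ fresh trajectories per state. With probability at least $1-\beta$, it returns a $q\Delta$-accurate pair. We always clip outputs to $[0,H]$, which cannot increase their error.

**Lemma 5.** If a class admits a round of cost $\Lambda_0$, its price is at most $C\Lambda_0$.

*Proof.* Start from $(0,0)$, which is $H$-accurate. Run $I$ rounds, where $I$ is least with $Hq^I\le\delta$. The $j$-th round from the end has $\Delta>\delta q^{1-j}$. Give it failure probability $2^{-j-2}$. The total failure probability is at most $1/4$, and the number of trajectories per state is at most
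$$
\Lambda_0\delta^{-2}\sum_{j\ge1}(j+2)q^{2(j-1)}\le C\Lambda_0\delta^{-2}.\qquad\blacksquare
$$

For a $\Delta$-accurate pair, define
$$
W^\circ=\lim_{L\to\infty}T_{\tilde V}^L0,\qquad V^\circ=T'_{\tilde V}W^\circ. \tag{6}
$$
By (1), this pair is $\gamma\Delta$-accurate. Estimating it to within $(1-\gamma)\Delta/2$ therefore completes a round.

*Proof of Theorem 1(a).* The functions in (6) are the means of the selective return with its two choices of first ratio. Let $\tau=\min\{t\ge1:O_t\ne\bot\}$. For either choice,
$$
0\le Y\le H\sum_{t\ge1}\gamma^{t-1}\mathbb 1_{\tau\ge t}\,\rho_0\cdots\rho_{t-1}.
$$
The variable $\mathbb 1_{\tau\ge t}\,\rho_0\cdots\rho_{t-1}$ is at most $A^t$ and has mean at most $\epsilon^{t-1}$. Minkowski's inequality gives
$$
(\mathbb EY^2)^{1/2}\le H\sqrt A\sum_{t\ge0}(\gamma^2\epsilon A)^{t/2}.
$$
This is at most $C$, because only finitely many integers $A$ satisfy $\gamma^2\epsilon A<1$. At each state, take the median of $C\log(S/\beta)$ independent means of $C\Delta^{-2}$ returns each. By Chebyshev's and Hoeffding's inequalities, this is a round of cost $C\log S$. ∎

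*Proof of Theorem 1(b).* Let $f=\tilde V+u\tilde W$. By (3), $T_f0=T_{\tilde V}\tilde W$ and $T'_f0=T'_{\tilde V}\tilde W$. By (1), these are within $\gamma\Delta$ of $W$ and $V$. The corresponding one-step returns lie in $[0,CA]$ and have mean at most $H$, so their variance is at most $CA$. Bernstein's inequality and a union bound give a round of cost $CA\log S$. ∎

### A.2 Proof of Proposition 2

**Lemma 6.** Fix a nonempty set $B\subseteq\mathcal S$ and numbers $K\ge1$ and $G,\alpha>0$. Form $\hat{\mathbf J}$ from $n$ trajectories per state. With probability at least
$$
1-2^{K+1}S\exp\Big(-\frac{n\alpha^2}{2A^2G^2}\Big),
$$
every $h$ supported on $B$ with $\|h\|\le G$ satisfies
$$
\#\big\{s:|((\hat{\mathbf J}-\mathbf J)h)(s)|>\alpha\big\}<|B|/K .
$$

*Proof.* Let $b=\lceil|B|/K\rceil$. If the conclusion fails, there are a table $h$, a set $Z$ of $b$ states and signs $\xi_s$ such that
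$$
\sum_{s\in Z}\xi_s\,((\hat{\mathbf J}-\mathbf J)h)(s)>b\alpha .
$$
The left side is linear in $h$, so the inequality also holds at some vertex $h\in\{-G,G\}^B$.

Fix the set, the signs and the vertex. Then $n$ times the left side is a sum of $bn$ independent centred variables, each confined to an interval of length $2AG$. By Hoeffding's inequality, the event has probability at most $\exp(-bn\alpha^2/(2A^2G^2))$.

There are at most $(2S)^b2^{|B|}\le(2^{K+1}S)^b$ choices. The failure probability is thus at most $x^b$, where $x$ is the failure bound in the statement. This suffices, because $x^b\le x$ when $x\le1$ and the claim is trivial otherwise. ∎

We now show that Algorithm 1 is a round. Put $K=S^{1/m}$ and $\beta'=\beta/(4m+2)$. Let each of the $2m+1$ batches contain
$$
n=\Big\lceil 8A^{2(m+\ell)}G_m^2\,\alpha^{-2}\big(K+\log(2S/\beta')\big)\Big\rceil
$$
trajectories per state.

**Sizes.** Write $g_j=W-\varphi_j$. For a candidate table $h$ at stage $j$, the next error would be
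$$
g(h):=W-T_{\tilde V+h}\varphi_j=\gamma\mathbf J(V-\tilde V)+\gamma\mathbf Eg_j-\gamma\mathbf Jh. \tag{7}
$$
We have $\|g_0\|\le G_0$. Suppose $\|g_j\|\le G_j$. Since $\Delta\le H\le G_j$, the first two terms on the right of (7) together have norm at most $G_j$. Hence
$$
\|g_{j+1}\|\le(1+\bar u)G_j=G_{j+1}.
$$
It follows that the table
$$
h_j^*=u\,g_j\,\mathbb 1_{B_j}
$$
is feasible in the fit at stage $j$. Also, $\|\tilde V+h_j\|\le H+\bar uG_j\le G_m$. By (2), every return that the algorithm uses is bounded by $2A^{m+\ell}G_m$.

**Good events.** Conditional on earlier batches, $B_j$, $\varphi_j$ and $h_j^*$ are fixed when the fitting batch is drawn. Likewise, $\varphi_{j+1}$ is fixed when the selection batch is drawn. At each stage we require that:

1. $\|\hat\psi-T_{\tilde V}\varphi_j\|\le\alpha$;
2. $\|(\hat{\mathbf J}-\mathbf J)h_j^*\|\le\alpha$;
3. the conclusion of Lemma 6 holds with $B=B_j$ and $G=G_m$, if $B_j$ is nonempty;
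4. $\|\hat\varphi-\varphi_{j+1}\|\le\alpha$.

We also require the two final estimates to have sampling error at most $\alpha$. By Hoeffding's inequality with a union bound over states, or by Lemma 6, each of these $4m+2$ events fails with probability at most $\beta'$. Assume that they all hold.

**The selected sets shrink.** We prove by induction that
$$
|g_j(s)|\le D\quad\text{for all }s\notin B_j. \tag{8}
$$
For $j=0$ there is nothing to prove. Assume (8) at stage $j$. By (3) and (7),
$$
g(h_j^*)=\gamma\mathbf J(V-\tilde V)+\gamma\mathbf E\big(g_j\mathbb 1_{\mathcal S\setminus B_j}\big),
\qquad\text{so}\qquad \|g(h_j^*)\|\le\Delta+\epsilon D.
$$
Let $\hat g(h)=\tilde W-\hat\psi-\gamma\hat{\mathbf J}h$ be the vector whose norm the fit minimizes. By event 1, for every $h$ and $s$,
$$
|\hat g(h)(s)-g(h)(s)|\le\Delta+\alpha+|((\hat{\mathbf J}-\mathbf J)h)(s)|. \tag{9}
$$
Event 2 and the minimality of $h_j$ now give
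$$
\|\hat g(h_j)\|\le\|\hat g(h_j^*)\|\le2\Delta+2\alpha+\epsilon D.
$$

Let $Z$ be the set of states at which $|(\hat{\mathbf J}-\mathbf J)h_j|>\alpha$. Outside $Z$, (9) gives $|g_{j+1}|\le3\Delta+4\alpha+\epsilon D$. By event 4, outside $Z$ we then have
$$
|\tilde W-\hat\varphi|\le4\Delta+5\alpha+\epsilon D\le D-\Delta-\alpha,
$$
where we used $D=6\Delta+\epsilon D$ and $6\alpha\le\Delta$. Thus $B_{j+1}\subseteq Z$.

Outside $B_{j+1}$, the selection rule and event 4 give
$$
|g_{j+1}|\le(D-\Delta-\alpha)+\Delta+\alpha=D.
$$
This proves (8) at stage $j+1$.

If $B_j$ is nonempty, event 3 gives $|B_{j+1}|\le|Z|<|B_j|/K$. If $B_j$ is empty, then $h_j=0$, so $Z$ and $B_{j+1}$ are empty. Since $K^m=S$, the set $B_m$ is empty, and therefore $\|W-\varphi_m\|\le D$.

**The output.** Apply (1) $\ell$ times, starting with $x=D$. Each output has error at most
$$
\gamma\Delta+\epsilon^\ell D+\alpha\le\gamma\Delta+\Big(\frac14+\frac16\Big)(1-\gamma)\Delta\le q\Delta.
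$$
The round uses $(2m+1)n$ trajectories per state, so Lemma 5 gives Proposition 2. ∎

### A.3 Proof of Proposition 3

Put
$$
w=p^kA^{-(k+1)},\qquad N=\Big\lfloor\frac1{32w\eta^{2k}}\Big\rfloor .
$$
It suffices to show that $N$ trajectories per state are not enough. In either construction, extra copies of the sink bring the number of states up to $S$.

By (5), the expected sign is multiplied by $p\eta$ at each step of the target policy. Hence
$$
V(\text{root})=\tfrac12\gamma^k\big(1+\sigma_0(p\eta)^k\big).
$$
The two possible values differ by $3\delta_k$. An estimator that succeeds with probability $3/4$ under both signs therefore forces the two laws of the data to have total variation distance at least $1/2$. The same holds if each law is a mixture of instances with a common $\sigma_0$.

**The lock.** Trajectories that do not start at the root have a law independent of $\sigma_0$. For a root trajectory, let $F$ be the event that the first $k+1$ actions are $a^*$ and the first $k$ observations are erased. It has probability $w$ under both signs.

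Outside $F$, the record has the same law under both signs. Indeed, by (5), the probabilities of an erasure and of seeing either sign do not depend on the current sign. Once a state is seen, the future does not depend on $\sigma_0$.

Given $F$, the final reward is Bernoulli with mean $(1+\sigma_0x)/2$, where $x=\eta^k\le1/2$. The Kullback–Leibler divergence between the two laws of the data is therefore
$$
Nw\,x\log\frac{1+x}{1-x}\le4Nwx^2\le\frac18.
$$
By Pinsker's inequality, their total variation distance is at most $1/4$. This proves case 1.

**The tree.** Let $M=16(k+1)(N+1)^2$. The states are a sink and the *nodes*, which are the words of length at most $k$ over the alphabet $\{\pm1\}\times\{1,\dots,M\}$. The empty word is the root and has sign $\sigma_0$. Any other node has the sign of its last letter.

Depths, signs, erasures and rewards evolve as in the lock. Each advancing step appends the new sign together with an independent uniform index in $\{1,\dots,M\}$. Every non-root node has exactly one parent, so the erasure probability is a function of the arrival state. The instance belongs to the state class.

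Since $N+1\le A^{Ck}$, the number of states is at most $(2M)^{k+1}\le A^{Ck^2}$.

Let $\mathcal G$ be the group of permutations of the non-root nodes that preserve depth and sign. We rename the nodes by a uniformly random $\Pi\in\mathcal G$. A permutation acts on a data set by renaming both the start states and the observations.

We couple the data sets $\mathcal D^+$ and $\mathcal D^-$ for the two values of $\sigma_0$, before renaming, so that they usually differ by an element of $\mathcal G$. Whenever a step below fails, we complete each data set according to its own conditional law.

*Step 1: root trajectories without indices.* With the indices deleted, the $N$ root records are records of the lock. Couple them to agree with probability at least $3/4$.

Suppose they agree. Consider the $i$-th record, and suppose that it shows a non-root node, the first such node being at depth $j$. Given the record, the Markov property shows that the hidden signs after depth $j$ are independent of those before it, with a law that does not depend on $\sigma_0$. Take these later signs to be equal in the two worlds, and draw the earlier ones from their respective conditional laws.

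Draw the indices at depths up to $j$ independently in the two worlds, and use common indices at greater depths. Call the two first seen nodes $v_i^+$ and $v_i^-$. They have the same depth and sign, and the two paths append the same letters after them. For records that show no non-root node, complete the paths independently.

*Step 2: separation of the first seen nodes.* The last index of $v_i^\pm$ is uniform and independent of all the other root paths, including its partner in the other world. The probability that one of these paths visits $v_i^\pm$ is at most $2N/M$.

There are at most $2N$ nodes $v_i^\pm$. Except with probability at most $4N^2/M$, none of them is visited by another root path. In that case the subtrees rooted at these nodes are pairwise disjoint. Let $U$ be their union.

Define $\Theta\in\mathcal G$ to exchange the subtrees at $v_i^+$ and $v_i^-$, for each $i$, by exchanging these two prefixes. It fixes every node outside $U$. By Step 1, $\Theta$ maps each root record of $\mathcal D^+$ to the corresponding root record of $\mathcal D^-$.

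*Step 3: the other trajectories.* The law of a trajectory started at a non-root node does not depend on $\sigma_0$. Relative to its start, it depends only on the depth and sign of that node. Conditional on the root paths, we may therefore couple these trajectories as follows.

- Those started outside $U$ are identical in the two worlds.
- Those started inside $U$ in the negative world are the $\Theta$-images of those in the positive world.

A trajectory started outside $U$ can enter $U$ only if it starts at a strict ancestor of some $v_i^\pm$ and visits that node. Each $v_i^\pm$ has at most $k-1$ non-root strict ancestors, and a trajectory from one of them visits it with probability at most $1/M$. So, except with probability at most $2(k-1)N^2/M$, no such trajectory enters $U$, and $\Theta$ fixes all of them.

*Conclusion.* Set $\Theta$ to the identity if any step fails. We have $\mathcal D^-=\Theta\mathcal D^+$ except with probability at most
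$$
\frac14+\frac{2(k+1)N^2}{M}\le\frac38 .
$$
Draw $\Pi$ independently of the coupling. Then $\Pi\Theta$ is also uniform on $\mathcal G$ and independent of the coupling. Hence $\Pi\Theta\mathcal D^+$ and $\Pi\mathcal D^-$ have the two mixture laws of the renamed data, and they agree with probability at least $5/8$. Their total variation distance is at most $3/8<1/2$, which proves case 2. ∎

### A.4 The upper bound in Theorem 1(d)

We estimate the pair (6), using the classical fact that a linear recurrence is determined by its initial terms.

Let $y=r+\gamma\mathbf J\tilde V\in[0,H]^S$. For each state $s$, both $W^\circ(s)$ and $V^\circ(s)-(T'_{\tilde V}0)(s)$ have the form
$$
\sum_{t\ge0}a_t,\qquad a_t=x^\top(\gamma\mathbf E)^ty,\qquad \|x\|_1\le1.
$$
Here $x$ is the indicator of $s$ in the first case and $\gamma\mathbf E'(s,\cdot)^\top$ in the second. By (2), each $a_t$ is a difference of the means of two returns of length at most $t+2$.

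Fix a tolerance $\zeta\in(0,H]$. By Hoeffding's inequality, $A^{CS}\zeta^{-2}\log(1/\beta)$ trajectories per state estimate $T'_{\tilde V}0$ and all the terms $a_0,\dots,a_{2S-1}$ to within $\zeta$, with probability at least $1-\beta$.

For each sequence, choose any triple $(\bar x,\bar{\mathbf E},\bar y)$ of the same dimensions whose first $2S$ terms $\bar a_t$ match the estimates to within $\zeta$. We require $\bar{\mathbf E}$ to be nonnegative with row sums at most $\epsilon$. The true triple is one such choice. Use $\sum_t\bar a_t$ as the estimate of $\sum_ta_t$.

We have $|a_t-\bar a_t|\le2\zeta$ for $t<2S$. By the adjugate formula,
$$
\sum_{t\ge0}(a_t-\bar a_t)z^t=\frac{P(z)}{Q(z)},\qquad
Q(z)=\det(\mathbf I-z\gamma\mathbf E)\det(\mathbf I-z\gamma\bar{\mathbf E}),
$$
where $P$ is a polynomial of degree less than $2S$. All eigenvalues of $\gamma\mathbf E$ and $\gamma\bar{\mathbf E}$ have modulus at most $\epsilon$. So the absolute values of the coefficients of $Q$ sum to at most $(1+\epsilon)^{2S}$, and $|Q(1)|\ge(1-\epsilon)^{2S}$.

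Since $P$ is the product of $Q$ and the series, its coefficients involve only the first $2S$ terms of the series. Therefore
$$
\Big|\sum_{t\ge0}(a_t-\bar a_t)\Big|\le4S\zeta\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2S}.
$$
Taking $\zeta=\Delta\exp(-CS)$ makes the total estimation error at most $(1-\gamma)\Delta/2$. This is a round of cost $A^{CS}$, and Lemma 5 completes the proof. ∎
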